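# One Inclusion and One Exchange: Short Proofs of the Sandwich and the Size Bound for Mergeable Conformal States

Claude

*Autonomous unpublished manuscript*

**Abstract—** The CALQA state of Liu et al. answers conformal calibration queries for every weighting of a forecast ensemble from one mergeable summary. Two theorems mark out what such a summary can do: a sandwich around the exact shift, and a lower bound on the size of every mergeable state that is valid and tight. We prove both in full from the definitions. The sandwich takes one set inclusion and one chain of inequalities. The lower bound takes one exchange argument: if two multisets share a state, their difference can be swapped repeatedly until it outnumbers their common part, and a single query then tells them apart. This removes the parity argument, the incidence matrix and the window bookkeeping of the original proof. It also gives more. Any separated set of weights can replace the lattice, and a shift window of any length $B$ forces $\Omega_d(B\epsilon^{-(1+d/2)})$ coordinates on a $d$-face. The gap to the upper exponent $1+d$ is not closed.

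## I. Introduction

A forecasting system that averages the quantiles of $K$ models may try thousands of weight vectors after its data have been stored. Each needs its own conformal shift, and computing that shift exactly means reading the calibration rows again. Liu et al. [1] avoid this with CALQA, a table of score histograms at a finite net of weight vectors.

Two of their results can claim to be the main one. Their Theorem 1, on which the method rests, says that the state is additive and that its answer lies above the exact shift and within a known distance of it. Their Theorem 3 says how large any deterministic mergeable state with such guarantees must be. We reprove both and use no result of [1]. Table I shows what changes.

**Table I. Steps of the original proofs and their replacements.**

| Task | In [1] | Here |
|---|---|---|
| Sandwich | min–max formula for order statistics, quantisation lemma, two counting arguments | one inclusion, one chain |
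| Find a separating query | determinant of a type–test matrix | lowest row at which two multisets differ |
| Keep other rows from blurring it | aligned levels, parity of lattice distances | repeat the exchange |
| Stay inside the window | shorten the window, check every score | true by construction |

The paper makes two contributions.

- *Guarantees.* A direct proof of the state theorem (Theorem 1). It rests on the same Lipschitz property as the original and needs none of the auxiliary lemmas.
- *Limits.* A different and shorter proof of the general lower bound (Lemma 1, Theorem 2), with a stronger conclusion. This is the larger simplification.

We do not revisit the coverage theorem or the net-histogram bounds of [1].

## II. Related Work

*Conformal prediction.* The score below is a normalised version of the one in conformalized quantile regression [2], and the weighted threshold is that of Barber et al. [3]. Bounding a Lipschitz function by the lower envelope of cones over known values goes back to McShane [4].

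*Summaries and lower bounds.* Mergeable summaries were studied systematically by Agarwal et al. [5]. Lower bounds for quantile summaries such as [6] concern error in rank, whereas the error here is in value. The closest work is [1], which contains the only earlier proofs of the two theorems that we know. We keep three of its devices: rows with linear scores, tangent planes of a paraboloid, and padding to position the conformal rank. The paraboloid is the classical lifting of computational geometry [7]. Our choice of a lowest row plays the part of the triangular ordering in [1].

*Cancellation and catalysts.* A relation between $Z+X$ and $Z+Y$ can be iterated to one between $Z+pX$ and $Z+pY$, in which $Z$ matters less as $p$ grows. This idea is old. It proves Rådström's cancellation law for convex sets [8], and it is the reuse of a catalyst in an ordered commutative monoid [9]. What we add is the observation that it makes the arithmetic structure of the hard instance in [1] unnecessary.

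## III. Preliminaries and Problem

All definitions are those of [1].

*Rows.* A row $o=(q^a,q^b,y)\in\mathbb R^K\times\mathbb R^K\times\mathbb R$ is *legal* if $q^a\le q^b$ in every coordinate. Let $\rho_o$ be the larger of the ranges (maximum minus minimum entry) of $q^a$ and $q^b$, and let $\mu_o$ be the mean entry of $q^b-q^a$. For a fixed $\sigma_0>0$, put $\sigma_o=\max(\rho_o,\mu_o,\sigma_0)$. At a point $w$ of the probability simplex $\Delta_K$ the row scores
$$R_o(w)=\max\bigl(\langle w,q^a\rangle-y,\ y-\langle w,q^b\rangle\bigr)/\sigma_o .$$
We write $|u|$ for the Euclidean norm and $N_g=\Delta_K\cap\frac1g\mathbb Z^K$ for the lattice net. A *$d$-face* $\Delta_F$ consists of the weight vectors supported in a set $F$ of $d+1$ members.

*Blocks and the exact shift.* A block $U$ is a nonempty finite sequence of rows. Given a rule $j(\ell)\in\{1,\dots,\ell\}$, its score $S_U(w)$ is the $j(|U|)$-th smallest score of its rows. Fix $\alpha\in(0,1)$, blocks $U_1,\dots,U_n$ with weights $\omega_i\ge0$, and a test weight $\omega_{n+1}>0$. Set $\Omega=\sum_{i\le n}\omega_i$, $\nu=(1-\alpha)(\Omega+\omega_{n+1})$ and
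$$C_w(s)=\sum_{i\le n}\omega_i\mathbf 1\{S_{U_i}(w)\le s\},\qquad \hat q(w)=\min\{s\in\mathbb R:C_w(s)\ge\nu\}.$$
Throughout, $\min\emptyset=+\infty$. For a multiset $A$ of $n$ single rows with unit weights, the shift is written $s_A^*(w)$. It is the $k(n)$-th smallest score, where $k(n)=\lceil(1-\alpha)(n+1)\rceil$. We use $+$ for the union of multisets and $pX$ for $p$ copies of $X$.

**Definition 1 (State classes).** A *state* assigns a value $\Phi(A)$ to each finite multiset $A$ and answers a query $w$ by $\hat s(\Phi(A),|A|,w)$. Let $W\subseteq\Delta_K$, $\epsilon>0$ and $I=[s_{\rm lo},s_{\rm lo}+B]$ with $B\ge0$. The state is

- *mergeable* if $\Phi(A+A')=\Phi(A)\oplus\Phi(A')$ for some operation $\oplus$;
- *integer-additive* if $\Phi(A)=\sum_{o\in A}\varphi(o)$ with $\varphi(o)\in\mathbb Z^D$;
- *valid* on $W$ if $\hat s\ge s_A^*(w)$ for all $A$ and all $w\in W$;
- *$\epsilon$-tight* on $(W,I)$ if $\hat s\le s_A^*(w)+\epsilon$ whenever $w\in W$ and $s^*_A(w)\in I$.

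The problem is to build a state with guarantees of this kind (Section IV) and to bound the size of every such state from below (Section V).

*Running example.* Take $K=2$, $\alpha=\frac12$, $\epsilon=0.1$, $I=[0,0.45]$ and rows $o_1,o_2,o_3$ with scores $w_2$, $0.45$ and $0.45+w_2$. Can a mergeable, valid and tight state confuse $\{o_1,o_2\}$ with $\{o_1,o_3\}$? At $w=(\frac12,\frac12)$ their sorted scores are $(0.45,0.5)$ and $(0.5,0.95)$. The first entries are within $\epsilon$ of each other and the second entries lie outside $I$, so the shared row $o_1$ hides the difference. Section V shows how to expose it.

## IV. The CALQA State

**Definition 2 (Net-score state).** Fix a finite net $N=\{w_m\}\subset\Delta_K$ and a grid $G=\{s_1<\dots<s_J\}$. The grid cuts $\mathbb R$ into bins $\beta_0=(-\infty,s_1]$, $\beta_b=(s_b,s_{b+1}]$ and $\beta_J=(s_J,\infty)$. The vector $\varphi(U)$ has the entries $\varphi(U)[m,b]=\mathbf 1\{S_U(w_m)\in\beta_b\}$, followed by one entry equal to $1$. For $\lambda\in(0,1]$ and time stamps $\tau_U<\tau$, put
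$$\Phi_\tau(A)=\sum_{U\in A}\lambda^{\tau-\tau_U}\varphi(U),$$
written $\Phi(A)$ if $\lambda=1$. The *query* on a vector $\Psi$ of this shape reads $C_{w_m}(s_l)$ as $\sum_{b<l}\Psi[m,b]$ and $\Omega$ as the last entry, takes $\omega_{n+1}=1$, and evaluates
$$t_m=\min\{s\in G:C_{w_m}(s)\ge\nu\},\qquad \hat s(w)=\min_m\bigl(t_m+\tfrac12d_m(w)\bigr),\tag{1}$$
where $d_m(w)=\|w-w_m\|_1$. The grid gap $\gamma_G(r)$ is the distance from $r$ up to the first grid point $\ge r$, and is $+\infty$ for $r>s_J$.

**Theorem 1 (State; [1, Thm. 1]).** Let the blocks, their weights, the test weight, $N$, $G$ and $j$ be arbitrary. Define $\hat s$ by (1) and put $r_m^*=\hat q(w_m)$.

(i) Every $w\in\Delta_K$ satisfies
$$\hat q(w)\le\hat s(w)\le\hat q(w)+\min_m\bigl[d_m(w)+\gamma_G(r_m^*)\bigr].$$

(ii) $\Phi_\tau(A+A')=\Phi_\tau(A)+\Phi_\tau(A')$, and $\Phi_\tau(A\setminus A')=\Phi_\tau(A)-\Phi_\tau(A')$ if $A'\subseteq A$. For integers $t\ge0$, $\Phi_{\tau+t}(A)=\lambda^t\Phi_\tau(A)$. If $H_\tau$ sums $\varphi$ over the blocks stamped $\tau$, then $\Phi_{\tau+1}(A_{\le\tau})=\lambda(\Phi_\tau(A_{<\tau})+H_\tau)$, where the subscripts of $A$ restrict the stamps.

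(iii) For $\omega_i=\lambda^{\tau-\tau_{U_i}}$ and $\omega_{n+1}=1$, the query on $\Phi_\tau(A)$ yields the $t_m$ of (1), and $0<\omega_i\le\omega_{n+1}$.

(iv) For $\lambda=1$ the state consists of $|N|(J+1)+1$ integers in $[0,n]$. Their number is independent of $n$, the block sizes and the queries, and merging and retraction are exact.

(v) Split $A$ into panes $P_r$ with rational weights $\pi_r\in[0,1]$. Then $\Phi^\pi=\sum_r\pi_r\Phi(P_r)$ is the state in which each block has the weight of its pane, and the query on it returns $\hat s$ for those weights and $\omega_{n+1}=1$. The counts and $\Omega$ are exact rationals, as is $\nu$ for rational $\alpha$ (implicit in [1]). Adding, dropping or reweighting a pane alters one term of $\Phi^\pi$.

*Intuition.* A row covered at $v$ with shift $s$ is still covered at $w$ with shift $s+\frac12\|w-v\|_1$. Calibration sees only which rows are covered, so the exact shift moves by no more than that amount. The rest is rounding up to $G$ and linearity. *Full proof:* Section A.1.

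## V. State Size: Repeating One Exchange

Only legal single rows occur in this section. The bounds therefore apply also to states of blocks, by restriction to blocks of one row.

**Lemma 1 (Separation).** Let a state be mergeable, valid on $W$ and $\epsilon$-tight on $(W,I)$, with $s_{\rm lo}\ge0$. Let $\mathcal U\subseteq W$ and $\mathcal T\subseteq I$ be finite nonempty sets. Suppose that $|u-u'|^2>2\epsilon$ for distinct $u,u'\in\mathcal U$ and $|s-s'|>\epsilon$ for distinct $s,s'\in\mathcal T$. Then there are $|\mathcal U||\mathcal T|$ legal rows such that distinct multisets of these rows with the same size have distinct states.

*Intuition.* Each pair $(u,s)$ gets a row that scores $s$ at $u$, where every other row of at least the same height scores more than $s+\epsilon$. If two multisets collide, query at the lowest row in which they differ. Only their common part can interfere, and repeating the exchange outnumbers it. *Full proof:* Section A.2.

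*Running example, continued.* If $o_3$ can replace $o_2$ next to $o_1$ without changing the state, it can do so twice:
$$\Phi\{o_1,o_2,o_2\}=\Phi\{o_1,o_3,o_2\}=\Phi\{o_1,o_3,o_3\}.$$
As $k(3)=2$, the first and last multisets have shifts $0.45$ and $0.95$ at $(\frac12,\frac12)$. Their common answer would be at most $0.55$ and at least $0.95$.

**Theorem 2 (General lower bound; strengthens [1, Thm. 3]).** Take a state as in Lemma 1. Let $g\ge1$ be an integer, $c\in(0,1]$, $\delta=c/g^2>\epsilon$ and $\emptyset\ne\mathcal U\subseteq N_g\cap W$. With $\Delta_{\mathcal U}=\max_{\mathcal U}|u|^2-\min_{\mathcal U}|u|^2$, put
$$T=\bigl(\lfloor B/\delta\rfloor+1\bigr)|\mathcal U|\ \ge\ T_{\mathcal U}=\bigl(\lfloor(B-\tfrac c2\Delta_{\mathcal U})/\delta\rfloor+1\bigr)|\mathcal U|.$$

(a) For each $n\ge1$, the multisets of size $n$ have at least $\binom{n+T-1}{T-1}$ different states. Storing the state thus takes at least $\log_2\binom{n+T-1}{T-1}$ bits.

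(b) If the state is integer-additive, then $D\ge T-1$.

(c) Suppose that $W$ contains a $d$-face $\Delta_F$, $d\ge1$, and that $\epsilon<\frac14$. One may take $c=1$, $g=\lceil\epsilon^{-1/2}\rceil-1$ and $\mathcal U=N_g\cap\Delta_F$, and then
$$T=\bigl(\lfloor Bg^2\rfloor+1\bigr)\tbinom{g+d}{d}=\Omega_d\bigl(B\epsilon^{-(1+d/2)}+\epsilon^{-d/2}\bigr).$$
If $B\ge\frac12$, then also $B\ge\frac c2\Delta_{\mathcal U}$ and
$$T_{\mathcal U}\ge\bigl(\lfloor(B-\tfrac12)g^2\rfloor+1\bigr)\tbinom{g+d}{d}=\Omega_d\bigl((B-\tfrac12)\epsilon^{-(1+d/2)}+\epsilon^{-d/2}\bigr).$$

*Intuition.* A lattice and an arithmetic progression are separated sets, so Lemma 1 applies and it remains to count multisets. *Full proof:* Section A.3.

The theorem in [1] assumes $B\ge\frac c2\Delta_{\mathcal U}$ and consists of (a) and (b) for $T_{\mathcal U}$, together with the last sentence of (c). It follows from Theorem 2 because both bounds are nondecreasing in $T$.

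*Consequences at $K=12$.* For $W=\Delta_{12}$, $\epsilon=0.1$ and $I=[0.08,1.75]$, the bound reported in [1] is $D\ge5{,}631$. Take all $364$ points of $N_3$ and $\delta=0.104$, that is, $c=0.936$. Then $T=17\cdot364$, so $D\ge6{,}187$.

## VI. Conclusion

The sandwich needs only that calibration is monotone in the set of covered rows. The lower bound needs only separated weights and thresholds, because mergeability lets one collision be reused as often as needed. Whether the best exponent for general states is $1+d/2$, the $1+d$ attained in [1], or something in between is left open, as is the case of randomized summaries.

## Appendix A. Proofs

### A.1 Proof of Theorem 1 (state)

(i) Let $v,w\in\Delta_K$ and $\eta=\frac12\|w-v\|_1$. The positive and negative parts of $w-v$ each have mass $\eta$, so $|\langle w-v,x\rangle|\le\eta(\max x-\min x)$ for all $x\in\mathbb R^K$. For $x=q^a$ and $x=q^b$ this is at most $\eta\sigma_o$. Hence
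$$\{o:R_o(v)\le s\}\subseteq\{o:R_o(w)\le s+\eta\}.$$
A block counts in $C_v(s)$ exactly when at least $j(|U|)$ of its rows lie in the left set. It then counts in $C_w(s+\eta)$. So $C_v(s)\le C_w(s+\eta)$ for every $s$, which gives $\hat q(w)\le\hat q(v)+\eta$.

Since $C_{w_m}$ is nondecreasing, $t_m=r_m^*+\gamma_G(r_m^*)$. Apply the preceding inequality from $w_m$ to $w$ and then from $w$ to $w_m$:
$$\hat q(w)\ \le\ r_m^*+\tfrac12d_m(w)\ \le\ t_m+\tfrac12d_m(w)\ \le\ \hat q(w)+d_m(w)+\gamma_G(r_m^*).$$
These relations hold also when terms equal $+\infty$. Minimise over $m$.

(ii)–(v) For any weights let $\Psi=\sum_i\omega_i\varphi(U_i)$. Its last entry is $\Omega$. The bins with $b<l$ partition $(-\infty,s_l]$, so $\sum_{b<l}\Psi[m,b]=C_{w_m}(s_l)$. Thus the query on $\Psi$ computes (1).

Choosing $\omega_i=\lambda^{\tau-\tau_{U_i}}\in(0,1]$ gives (iii). Choosing $\omega_i=1$ makes each entry a count of blocks and gives (iv). Choosing the pane weights makes $\Psi=\Phi^\pi$, a rational vector with one term per pane, and gives (v). Finally, $\Psi$ is a sum over blocks, one time step multiplies every weight by $\lambda$, and a block stamped $\tau$ has weight $\lambda$ at time $\tau+1$. This gives (ii). ∎

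### A.2 Proof of Lemma 1 (separation)

*Step 1 (rows).* For $(u,s)\in\mathcal U\times\mathcal T$ put
$$\zeta=(s+|u|^2)\mathbf 1-u,\qquad o_{u,s}=\bigl(\sigma_0\zeta,\ \sigma_0(\zeta+\mathbf 1),\ 0\bigr).$$
This row is legal. It has scale $\sigma_0$, because $\zeta$ has range at most $1$ and $\mu_o=\sigma_0$. As $\zeta_i\ge s+u_i^2-u_i\ge-\frac14$, its score at $v$ is
$$\max\bigl(\langle v,\zeta\rangle,\,-1-\langle v,\zeta\rangle\bigr)=\langle v,\zeta\rangle=s+|u|^2-\langle u,v\rangle.$$
Call $h(u,s)=s+\frac12|u|^2$ the *height* of the row. Expanding the square shows that
$$R_{o_{u',s'}}(u)=s+\bigl[h(u',s')-h(u,s)\bigr]+\tfrac12|u-u'|^2 .$$
Suppose $(u',s')\ne(u,s)$ and the bracket is nonnegative. If $u'\ne u$, the last term exceeds $\epsilon$. If $u'=u$, the bracket equals $s'-s$ and exceeds $\epsilon$. Therefore:

> $(\ast)$ At the query $u$, the row $o_{u,s}$ scores $s$, and the row of every other pair of at least the same height scores more than $s+\epsilon$.

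In particular the $|\mathcal U||\mathcal T|$ rows are distinct.

*Step 2 (exchange).* Suppose two distinct multisets of these rows have the same size and the same state. Write them as $Z+X$ and $Z+Y$, where $X$ and $Y$ have no row in common and $|X|=|Y|\ge1$. Mergeability gives $\Phi(Z+X+Q)=\Phi(Z+Y+Q)$ for every multiset $Q$. Replacing one copy of $X$ at a time, we obtain
$$\Phi(Z+pX+P)=\Phi(Z+pY+P)\tag{2}$$
for every $p\ge1$ and every multiset $P$.

*Step 3 (query).* Let $o=o_{u,s}$ be a row of least height in $X+Y$. By symmetry assume $o\in X$. By $(\ast)$, at $u$ no row of $X$ scores below $s$, and every row of $Y$ scores above $s+\epsilon$.

Put $p=|Z|+1$. Since $0<\alpha<1$, both $k(L)$ and $L-k(L)$ tend to infinity with $L$. Choose $L$ so that $k=k(L)\ge p$ and $L-k\ge|Z|+p|X|$. Let $P$ consist of $k-p$ copies of $o$ and as many copies of a row of $Y$ as bring both multisets in (2) to size $L$. Compare their scores at $u$.

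- In $Z+pX+P$, at least $p+(k-p)=k$ scores equal $s$, and at most $|Z|<k$ are smaller. The exact shift is $s\in I$, so by tightness the answer is at most $s+\epsilon$.
- In $Z+pY+P$, at most $|Z|+(k-p)=k-1$ scores are $\le s+\epsilon$. The exact shift exceeds $s+\epsilon$, so by validity the answer does too.

The two multisets have the same size and, by (2), the same state. They receive the same answer, a contradiction. ∎

### A.3 Proof of Theorem 2 (general lower bound)

(a) Distinct points of $N_g$ differ by at least $1/g$ in at least two coordinates, so $|u-u'|^2\ge2/g^2\ge2\delta>2\epsilon$. Apply Lemma 1 to $\mathcal U$ and $\mathcal T=\{s_{\rm lo}+i\delta:0\le i\le\lfloor B/\delta\rfloor\}$. It gives $T$ rows, whose $\binom{n+T-1}{T-1}$ multisets of size $n$ have distinct states.

(b) On these multisets each coordinate of $\Phi$ is an integer of size $O(n)$, so $\Phi$ takes $O(n^D)$ values. It takes at least $\binom{n+T-1}{T-1}\ge n^{T-1}/(T-1)!$ values. Letting $n\to\infty$ gives $D\ge T-1$.

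(c) Since $\epsilon^{-1/2}>2$, we have $1<\frac12\epsilon^{-1/2}\le g<\epsilon^{-1/2}$, and so $\delta=g^{-2}>\epsilon$. The face holds $\binom{g+d}{d}\ge g^d/d!$ lattice points, which gives the formula for $T$. As $0\le|u|^2\le1$ on the simplex, $\Delta_{\mathcal U}\le1$. For $B\ge\frac12$ this gives $B\ge\frac c2\Delta_{\mathcal U}$ and the inequality for $T_{\mathcal U}$. Both $\Omega_d$ estimates follow from $g\ge\frac12\epsilon^{-1/2}$ and $\lfloor x\rfloor+1\ge(x+1)/2$ for $x\ge0$. ∎
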